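# Optimal Learnability Forces Rational Choice

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kalai showed that the rationalizable choice functions on $N$ alternatives have P-dimension $N-1$, and that no symmetric class does better. We prove two converses. First, a theory of choice that allows near-copies of alternatives either consists of rationalizable functions, up to a reversal of all binary choices, or has P-dimension at least $6N/5-O(1)$. Second, symmetry alone gives a quantitative statement. In a class of P-dimension $N-1+e$, each function maximizes a single order on all but a proportion $O((e+\log k)k/N)$ of the menus of size $k$, for every $k\ge3$. For binary relations, deleting $O(e+1)$ alternatives leaves an order, and this is sharp.

## 1 Introduction

This paper asks whether rationality can be derived from learnability.

Let $X$ be a set of $N$ alternatives. A *menu* is a nonempty subset of $X$, and a *$k$-menu* is one of size $k$. A *choice function* $c$ selects a member $c(S)$ of each menu $S$. It is *rationalizable* if it always selects the maximum of some fixed linear order. A class $\mathcal C$ of choice functions is *symmetric* if it is closed under relabeling the alternatives. Its *P-dimension* is the largest number of statements "$a$ is chosen from $A$" to which members of $\mathcal C$ give all possible combinations of truth values.

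Kalai (2002) adopted this dimension as a measure of statistical learnability. He proved that it equals $N-1$ for the rationalizable class, and is at least $N-1$ for every symmetric class when $N\ge8$. Following Rubinstein (1996), he asked whether forces that favor easily learned behavior could favor rationality. Such an explanation needs a converse. If very different behaviors were just as easy to learn, these forces would not select rationality.

There is one obstacle. The *twin* of a choice function is obtained by reversing its choice from every pair and keeping its other choices. This only renames the two possible answers on each pair, so the twins of the rationalizable functions also have P-dimension $N-1$. We show that this is essentially the only obstacle.

A *theory* $\mathcal T$ is a collection of choice functions on finite sets, closed under relabeling and under restriction to a subset of the alternatives. Let $d_N(\mathcal T)$ be the P-dimension of its members on $N$ given alternatives. The theory *admits near-copies* if, for each member $c$ on a set $Y$ and each $m$, it has a member on $Y\times\{1,\dots,m\}$ that chooses as $c$ does from every menu whose first coordinates are distinct.

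This condition is mild. It holds for the theory generated by any procedure that consults several rankings of the menu, since the copies can be made adjacent in each ranking. Second-best choice, median choice, shortlisting, and plurality and Borda voting with a tie-breaking order are examples.

In Section 5 we prove a gap theorem.

**Theorem 1.1.** *Let $\mathcal T$ be a theory that admits near-copies. Either every member of $\mathcal T$ is a rationalizable function or the twin of one, or*
$$d_N(\mathcal T)\ge \tfrac65N-O(1).$$

Only the additive constant depends on the theory. Thus a single departure from these two patterns, on menus of any size, raises the dimension by a fifth. If we also require that the choice from a triple never loses both of its binary comparisons, then rationality is the only theory left below the gap.

In Section 6 we drop every assumption except symmetry. Throughout, $e\ge0$ is an integer and logarithms are natural.

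**Theorem 1.2.** *There is an absolute constant $C$ with the following property. Let $c$ belong to a symmetric class on $N$ alternatives of P-dimension at most $N-1+e$. Then there is a linear order $\prec$ such that:*

*(1) For every $3\le k\le N$, the proportion of $k$-menus $S$ with $c(S)\ne\max_\prec S$ is at most*
$$C\,\frac{(e+\log k)\,k}{N}.$$

*(2) After at most $C(e+1)$ alternatives are deleted, $c$ chooses the $\prec$-larger member of every pair, or the $\prec$-smaller member of every pair.*

In particular, dimension $(1+o(1))N$ forces maximization on almost all menus of each fixed size $k\ge3$. Dimension $N+O(\log N)$ forces it for all such sizes up to $o(N/\log N)$.

A choice function defined only on pairs is a *tournament*. For these we prove in Section 3:

**Theorem 1.3.** *Every tournament in a symmetric class of P-dimension at most $N-1+e$ becomes an order relation after $O(e+1)$ alternatives are deleted. For each $e\le N/3$ there is such a class in which $e$ deletions are necessary.*

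The closest earlier statement is Theorem 5.1(3) in the cited version of Kalai's paper. It says that for $N\ge68$ the order relations are the only symmetric class of tournaments of dimension exactly $N-1$. We give a counterexample in Section 3, and Theorem 1.3 is a replacement that also covers nearly optimal classes. I know of no earlier converse for larger menus.

Rubinstein's related question about exact description was studied by Fishburn, Kim and Tetali (1994) and by Alon and Ruszinkó (1997). Salant (2007) and Basu and Echenique (2020) studied the learnability of particular models. Gap theorems for the *number* of tournaments in a hereditary class are due to Balogh, Bollobás and Morris (2007). Our use of Ramsey's theorem to pass to a homogeneous structure is a standard device in that subject.

## 2 Counting queries

Fix a choice function $c$. A *query* on a set of labels is a pair $(A,a)$, where $A$ is a set of labels and $a\in A$. A *placement* in $Y\subseteq X$ is an injection $\pi$ of the labels into $Y$. It answers the query with "yes" if $c(\pi A)=\pi a$. A list of queries is *shattered in $Y$* if placements in $Y$ produce every pattern of answers.

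Let $D(Y)$ be the greatest length of a list on $|Y|$ labels that is shattered in $Y$. A symmetric class containing $c$ has P-dimension at least $D(X)$. Concatenating lists shows that $D(Y\cup Z)\ge D(Y)+D(Z)$ for disjoint $Y$ and $Z$.

**Lemma 2.1.** *The queries $(\{j,\dots,n\},j)$, for $1\le j<n$, are shattered in every set of $n$ alternatives. Hence $D(Y)\ge|Y|-1$.*

**Proof:** Place the labels in increasing order. When we reach $j$, the image of $\{j,\dots,n\}$ is already known: it is the set of unoccupied alternatives. Put $j$ on the chosen member of this set for "yes", and on another member for "no". □

**Remark:** This proves Kalai's Corollary 5.2 for every $N$. He asked for such an elementary argument.

Call $Y$ *rich* if $D(Y)\ge|Y|+1$, and *lean* if it has no rich subset.

**Lemma 2.2.** *If $D(X)\le N-1+e$, then among any $e+1$ disjoint subsets of $X$ one is lean.*

**Proof:** Otherwise there are $e+1$ disjoint rich sets. Applying Lemma 2.1 to the remaining alternatives gives $D(X)\ge N+e$. □

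The next lemma lets us count a large set of labels as if it were one label. This is what keeps our constants independent of the menu size.

**Lemma 2.3.** *Suppose that $q$ queries are shattered in $Y$, and that their labels are partitioned into $b$ blocks. Suppose that in each query $(A,a)$ the set $A$ is a union of blocks and $\{a\}$ is a block. If $q\ge b+2$, then $Y$ is rich.*

**Proof:** If there are fewer than $|Y|$ labels, add one block of new labels to make up the difference. Inside each block add the queries of Lemma 2.1. Rearranging a block within its image does not change the original answers, and it produces any desired answers to the new queries. So $D(Y)\ge q+|Y|-(b+1)$. □

## 3 Choice from pairs

Say that $x$ *beats* $y$ if $c(\{x,y\})=x$. We use the elementary fact that a tournament on $2^{n-1}$ points has a transitive subtournament on $n$ points.

**Lemma 3.1.** *The union of $2^{24}$ disjoint cyclic triangles is rich.*

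**Proof:** Take one point from each triangle, and among these take 25 that are transitively ordered. Let $o$ be the middle one. Divide the other 24 into four groups, each with three points on either side of $o$.

Use one label that is always placed at $o$. For each group use three more labels $a,a',a''$ and four queries: the three pairs among these labels, and the pair $\{a,o\}$. The last answer prescribes a side of $o$. If the first three answers are transitive, place the labels on the three points of the group on that side. If they are cyclic, place $a$ on one of those points, and place $a',a''$ in the appropriate order on the rest of its triangle.

We have shattered 16 queries on 13 labels, so Lemma 2.3 applies. □

Suppose that $D(X)\le N-1+e$. By Lemmas 2.2 and 3.1, a maximal family of disjoint cyclic triangles has fewer than $2^{24}(e+1)$ members. Deleting their points gives the following.

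**Corollary 3.2.** *There is a set $X'\subseteq X$ with $|X\setminus X'|=O(e+1)$ on which the binary choices maximize a linear order $<$.*

**Proof of Theorem 1.3:** Now only pairs may be queried. Thomason (1986) proved that a tournament on $n+1$ points contains every oriented path on $n$ points. So $D(Y)\ge|Y|-2$ replaces Lemma 2.1.

The list in Lemma 3.1 uses only pairs. Together with a path on all but one of the remaining labels, it gives $D(Y)\ge16+(|Y|-13-2)=|Y|+1$. There are at most $e+1$ disjoint rich sets, and the deletion argument works as before.

For sharpness, start from an order and make $e$ disjoint triples of consecutive alternatives cyclic. Take all relabelings. A shattered list of pairs is a graph. Any cycle of this graph can be oriented cyclically, so it must be a triangle. These triangles are therefore edge-disjoint. Orienting them all cyclically shows that there are at most $e$. Removing one edge from each leaves a forest, so the graph has at most $N-1+e$ edges. □

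**Remark:** Make only the top three alternatives cyclic. A shattered graph then has at most one cycle, which is a triangle. No other edge can meet this triangle, since it could be oriented to make an outside alternative beat one of the top three. For $N\ge4$ the graph thus has at most $N-1$ edges.

By Kalai's Theorem 5.1(2), this class has dimension exactly $N-1$ for $N\ge8$, and it contains no order relation. The argument for his part (3) needs every orientation of a Hamiltonian cycle, but the directed one is missing when the tournament is not strongly connected.

## 4 Probing larger menus

In this section the binary choices follow a linear order $<$, and $k\ge3$ is fixed. The words "above" and "below" refer to $<$. We use a query on a pair only to tell which point is larger. Hence every statement has a *mirror image*, obtained by reversing $<$.

We write $P+x$ for $P\cup\{x\}$ and $P-x$ for $P\setminus\{x\}$. A *background* is a set $P$ of size $k-1$. A point $x\notin P$ *wins against* $P$ if $c(P+x)=x$, and otherwise *loses against* $P$.

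A *probe* $(P;x,y)$ consists of a background and two further points $x<y$. Its *type* is $00$, $01$, $10$ or $11$, recording the results of $x$ and $y$ in that order, with $1$ for a win. A probe of type $10$ is a *drop*, and one of type $01$ is a *rise*. Maximization of $<$ produces no drops.

A probe *straddles* $o$ if $x<o<y$. It lies *on one side* of $o$ if both $x$ and $y$ do. Neither term restricts the position of $P$. Containment and disjointness of probes, however, refer to the whole set $P+x+y$.

**Lemma 4.1.** *Let $|R|=k-2$ and let $y\ne y'$ both be above $x$. If $x$ wins against $R+y$ and against $R+y'$, then $(R+y;x,y')$ or $(R+y';x,y)$ is a drop.*

**Proof:** At least one of $y,y'$ is not chosen from $R+y+y'$. □

A set $Z$ with $o\notin Z$ is *complete at $o$* if one of the following holds.

- (a) On each side of $o$, it contains probes of all four types.
- (b) It contains probes of all four types straddling $o$. On each side of $o$, it contains probes of types $00$ and $11$, and a rise or a drop.

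For such a set take a block $P$ of $k-1$ labels, two labels $a,a'$, and a label always placed at $o$. The *test* associated with $Z$ consists of the queries
$$(P+a,\,a),\qquad(P+a',\,a'),\qquad(\{a,o\},\,a),$$
and a fourth query. In case (a) the fourth compares $a$ with $a'$. In case (b) it compares $a'$ with $o$.

**Lemma 4.2.** *The test is shattered by placing $P,a,a'$ in $Z$. If three disjoint sets are complete at $o$, then their union together with $o$ is rich.*

**Proof:** In case (a), the answers specify the side of $a$, the order of $a$ and $a'$, and their results. Use a probe of the required type on that side. In case (b), they specify the side and the result of each of $a,a'$. When the sides agree the order is free, so either a rise or a drop gives both mixed patterns.

Three tests sharing $o$ have 12 queries and 10 blocks. Apply Lemma 2.3. □

## 5 The gap above rationality

**Proof of Theorem 1.1:** Assume that $6N/5-d_N(\mathcal T)$ is unbounded above. Let $c\in\mathcal T$ be defined on $Y$. We show that $c$ or its twin is rationalizable.

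*A homogeneous model.* Take many near-copies of each alternative, and call the copies of one alternative a *fibre*. Color a menu by the fibre of its chosen point and by the rank of that point among the menu's points in that fibre.

The product Ramsey theorem says that sufficiently large fibres have subsets of any prescribed size on which all menus with a prescribed number of points in each fibre receive the same color (see Graham, Rothschild and Spencer (1990)). Apply it repeatedly, let the sizes grow, and pass to a diagonal subsequence. We obtain a choice function on the finite subsets of $\Omega=Y\times\mathbb Q$ with three properties:

- The color of a menu depends only on how many points it has in each fibre.
- Every finite restriction belongs to $\mathcal T$.
- Every set with one point from each fibre carries a copy of $c$.

A list on at most $N$ labels that is shattered in $\Omega$ has length at most $d_N(\mathcal T)$. Moving points slightly within their fibres changes no choices. We can therefore make arbitrarily many copies of a finite configuration that share a specified part and are otherwise disjoint.

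*Pairs.* A cyclic triangle must meet three different fibres, so each of its points can be moved anywhere in its fibre. Take $o$ in one of these fibres. The construction of Lemma 3.1 then shatters $4m$ queries on $3m+1$ labels for every $m$, contrary to our assumption. So the binary choices follow an order $<$. Each fibre is an interval of $<$, ordered like $\mathbb Q$.

Now fix $k\ge3$. The basic prohibition is:

(∗) *No set is complete at a point by means of probes whose backgrounds share a set $K$ with $k-4\le|K|\le k-2$.*

Indeed, take $m$ copies of such a set that share only $K$. Use $m$ tests with common labels for $K$ and $o$. Each test has $j=k-1-|K|\in\{1,2,3\}$ private background labels, on which Lemma 2.1 supplies $j-1$ further queries. Each copy thus contributes $j+2$ labels and $j+3$ queries. Since $(j+3)/(j+2)\ge6/5$, this contradicts our assumption.

*Step 1: Within each fibre, the choice from a $k$-menu is always its maximum or always its minimum.* The chosen rank is constant on the fibre. Suppose that it is not extreme. Remove the chosen point and its two neighbors from a menu, leaving $K$. In the resulting gap, $a$ wins against $K+b+b'$ exactly when it lies between $b$ and $b'$. Any two points of the gap can be given any two results by a choice of $b,b'$. This contradicts (∗).

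Accordingly we speak of *max-fibres* and *min-fibres*.

Call a $k$-menu *anchored* if its two highest points lie in one fibre and its highest point is chosen. Let $Q$ be the rest of such a menu, and let $J$ be the part of that fibre above $Q$. For $t,t'\in J$, the point $t$ wins against $Q+t'$ exactly when $t>t'$. At any $o\in J$ this supplies all the probes in (b) except a straddling drop. So (∗) gives:

(∗∗) *No drop whose background misses at most two points of $Q$ straddles a point of $J$.*

Here we may take the straddled point outside the drop, because $J$ is densely ordered without endpoints.

*Step 2: If $S$ is anchored, and $S'$ is obtained by replacing one point while keeping the same maximum $y$, then $c(S')=y$.* Suppose instead that $c(S')=x<y$. Put $R=S'-x-y$, and take $y'$ slightly above $y$. Then $x$ wins against both $R+y$ and $R+y'$. Lemma 4.1 gives a drop whose background contains $R$, and hence misses at most two points of $Q$. It straddles the points of $J$ just below $y$, contradicting (∗∗).

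It follows that *every $k$-menu whose maximum $y$ lies in a max-fibre has choice $y$.* To see this, start with $y$ and $k-1$ points just below it. Replace these points, from the lowest upward, by the other points of the desired menu. By Step 2 the choice remains $y$, and every menu before the last is anchored.

*Step 3: A fibre $V'$ above a max-fibre $V$ is a max-fibre.* Take $Q\subset V$ of size $k-2$, and $z<z'$ in $V'$. Statement (∗∗) applies to $Q$ and the part $J$ of $V$ above it. Consider the choice from $Q+z+z'$.

Suppose that it is some $x\in Q$. Apply Lemma 4.1 with $R=Q-x+z$ and two points of $V'$ above $z$. The resulting drop contradicts (∗∗).

Suppose that it is $z$. Then $z'$ loses against $Q+z$. By (∗∗), any $a\in J$ also loses against $Q+z$, and hence against $Q+z'$. So $(Q+z';a,z)$ is a rise straddling any $o\in V'$ below $z$. Within $V'$, the point $t$ wins against $Q+t'$ exactly when $t<t'$. This supplies all the other probes in (b), contradicting (∗).

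The choice is therefore $z'$, and the menu is anchored. Using Step 2, replace the points of $Q$ one at a time by points of $V'$ below $z$. This shows that $V'$ is a max-fibre.

*Step 4: All fibres are of the same kind.* Otherwise, by Step 3 and its mirror image, the highest fibre is a max-fibre and the lowest is a min-fibre. By Step 2 and its mirror image, a menu meeting both would have both its maximum and its minimum as its choice.

Thus for each $k\ge3$ the choice is the maximum of every $k$-menu or the minimum of every $k$-menu.

*Step 5: All sizes $k\ge3$ behave alike.* Suppose that $k$-menus give the maximum and $l$-menus the minimum, with $k,l\ge3$. Fix $o'<o$ in a bounded open interval $I$ of a fibre. Fix $k-3$ points $Q$ below $I$ and $l-3$ points $Q'$ above $I$. For a pair $R\subset I\setminus\{o,o'\}$, the queries
$$((Q\cup R)+o,\ o),\qquad((Q'\cup R)+o',\ o')$$
ask whether $R$ lies below $o$ and whether it lies above $o'$. All four patterns occur, and the comparison inside $R$ is a third independent query. Taking $m$ pairs gives $3m$ shattered queries on $2m+O(1)$ labels, a contradiction.

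If the maximum is always chosen, $c$ is rationalizable. If the minimum is chosen from all menus of size at least three, the twin of $c$ is rationalized by the reverse of $<$. □

**Remark:** The constant $6/5$ cannot be replaced by a number greater than 2. Use one order for pairs and an unrelated order for larger menus. This theory admits near-copies, and Kalai's Theorem 3.1 gives $d_N\le2(N-1)$.

## 6 Stability of rational choice

We turn to Theorem 1.2. Assume that $D(X)\le N-1+e$. We work in the ordered set $X'$ of Corollary 3.2, put $n=|X'|$, and fix $k\ge3$.

We can no longer make copies of alternatives. Nor can we apply Ramsey's theorem to $k$-menus, since $k$ may be nearly as large as $N$. Instead we apply it to a bounded number of backgrounds. We find configurations, called ladders, that supply all the probes of a complete set except the drops. We deduce that disjoint drops are few, and then count menus.

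### 6.1 Ladders

An *up-ladder of length $m$* consists of points $x_1<\dots<x_m$ and backgrounds $P_1,\dots,P_m$, all disjoint, such that $x_j$ wins against $P_i$ for $j>i$ and loses against $P_i$ for $j<i$. A *down-ladder* has the opposite results. The pairs $(P_i,x_i)$ are the *rungs*, and the $x_i$ are the *points* of the ladder. Any subset of the rungs forms a ladder. A ladder is *long* if it has length 68.

**Lemma 6.1.** *A lean set cannot contain an up-ladder of length 19, with middle point $o$, together with either three drops straddling $o$ or three drops on each side of $o$, where the drops are disjoint from the ladder and from one another.*

**Proof:** Divide the other 18 rungs into three groups, each with three rungs on either side of $o$. Each group contains probes of types $00$, $01$ and $11$ on each side of $o$, and also straddling $o$. Add to each group one straddling drop, or one drop from each side. We obtain three disjoint sets complete at $o$, and Lemma 4.2 applies. □

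**Lemma 6.2.** *A lean set cannot contain a long up-ladder and a long down-ladder that are disjoint.*

**Proof:** By comparing their 34th points, we can keep 34 rungs of each so that all points of one lie below all points of the other. Write $(P_i,x_i)$ for the rungs of the up-ladder.

Suppose first that the down-ladder is lower. Reserve the lowest 19 rungs of the up-ladder, with middle point $o$, and the highest 19 of the down-ladder, with middle point $o'$. Divide the other 15 rungs of the up-ladder into five consecutive triples. Match these with the five lowest points of the down-ladder.

Let the triple $i-1,i,i+1$ be matched with $z$. If $z$ wins against $P_i$, then $(P_i;z,x_{i-1})$ is a drop straddling $o$. Otherwise $(P_i;z,x_{i+1})$ is a rise straddling $o'$. One of these outcomes occurs three times, contradicting Lemma 6.1 or its mirror image.

If the down-ladder is higher, interchange "lowest" and "highest" in these selections. If $z$ loses against $P_i$, use the drop $(P_i;x_{i+1},z)$. If it wins, use the rise $(P_i;x_{i-1},z)$. □

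### 6.2 Finding ladders

A *fork* $(P;x,x',y)$ consists of a background and three further points, its *tips*, such that $x$ and $x'$ win against $P$ and $y$ loses. The tips may be in any order.

**Lemma 6.3.** *Every set of $3k$ points contains a fork.*

**Proof:** Work inside the set and suppose that there is no fork. Then each background either has at most one winner or is *full*, meaning that all $2k+1$ other points win against it.

A set $Q$ of size $k-2$ lies in at most one full background. For if $Q+y$ and $Q+y'$ were full, both $y$ and $y'$ would be chosen from $Q+y+y'$. So the number of full backgrounds is at most
$$\binom{3k}{k-2}\Big/(k-1)=\binom{3k}{k-1}\Big/(2k+2).$$
There are therefore fewer than $2\binom{3k}{k-1}$ pairs consisting of a background and a winner. But each $k$-menu gives one such pair, and $\binom{3k}{k}>2\binom{3k}{k-1}$. □

**Lemma 6.4.** *There is an absolute constant $r$ with the following property. Let $(P_i;x_i,x_i',y_i)$, for $1\le i\le r$, be disjoint forks in a lean set, with the tips of each below the tips of the next. Then 68 of the pairs $(P_i,x_i)$ form a long ladder. Consequently every lean set of at least $3rk$ points contains a long ladder.*

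**Proof:** Color a pair $i<j$ by the result of $x_i$ against $P_j$ and that of $x_j$ against $P_i$. By Ramsey's theorem we can keep 68 forks on which this color is constant. If the two results differ, we have a ladder.

Otherwise we claim that any three consecutive forks $i-1,i,i+1$ contain probes of all four types, with both points among their tips.

If both results are losses, then $x_{i-1},x_i,x_{i+1}$ have results $0,1,0$ against $P_i$. This gives three types, and $x_i,x_i'$ give $11$.

If both are wins, then $x_{i-1},y_i,x_{i+1}$ have results $1,0,1$, and only $00$ is missing. Take four tips and a set $Q\subset P_i$ of size $k-2$. Of the twelve ordered pairs $(t,t')$ of these tips, at most six have $t$ winning against $Q+t'$. So some $Q+t'$ has two losers. This proves the claim.

Forks $1,\dots,9$ and $11,\dots,19$ now give three disjoint sets complete at $x_{10}$, contradicting Lemma 4.2.

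For the last assertion, cut the set into $r$ consecutive intervals of at least $3k$ points and apply Lemma 6.3 to each. □

The next lemma finds forks whose tips lie in a prescribed set of bounded size, however large $k$ is.

**Lemma 6.5.** *Let $F$ lie below $T$, with $|F|=(6r+130)k$ and $|T|=28$. Suppose that $F\cup T$ is lean and contains no long down-ladder. Then it contains a fork with all its tips in $T$.*

**Proof:** Cut $F$ into consecutive parts $A<G_1<U<G_2$ of sizes $6k$, $3rk$, $124k$ and $3rk$. By Lemma 6.4, each $G_i$ contains an up-ladder of length 19. Call its middle point $o_i$.

Consider the drops inside $A\cup U\cup T$ that straddle $o_1$ or $o_2$ and have at most three points in $T$. By Lemma 6.1, a maximal disjoint family of them has at most four members. Delete their points, so that no such drop remains. From what is left take $k-3$ points $Q\subseteq A$ and 16 points of $T$. More than $120(k-3)$ points of $U$ remain.

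Consider the menus $Q+u+t+t'$, where $u$ is a remaining point of $U$ and $t,t'$ are among the 16 points.

For a fixed pair $t,t'$, a given $a\in Q$ is chosen for at most one $u$. Otherwise Lemma 4.1, with $R=Q-a+t+t'$, gives a forbidden drop straddling $o_1$. There are 120 pairs, so we can fix a $u$ for which the choice is never in $Q$.

For this $u$, the pairs $t,t'$ for which $u$ is chosen form a matching. Otherwise Lemma 4.1, with $R=Q+t$, gives a forbidden drop straddling $o_2$. Discard one end of each such pair.

At least eight points remain, and for any two of them the choice from $Q+u+t+t'$ is $t$ or $t'$. This defines a tournament. Take a transitive sequence $t_1,t_2,t_3,t_4$ in it, with later points chosen over earlier ones. Then $(Q+u+t_2;t_3,t_4,t_1)$ is a fork. □

### 6.3 There are few disjoint drops

Put
$$g=28r+2,\qquad f=r(6r+130),\qquad M=(e+1)(2g+2f+68)k,$$
and assume that $n\ge3M$.

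Say that size $k$ *points up* if a long up-ladder remains after any $M$ points of $X'$ are deleted. Define *points down* in the same way. At least one of these holds. Otherwise deleting $2M$ points would destroy all long ladders. But the remainder contains $e+1$ disjoint sets of $3rk$ points, one of them is lean, and Lemma 6.4 applies to it.

Let $L$ consist of the lowest $2M$ points of $X'$.

**Proposition 6.6.** *If size $k$ points up, there are fewer than $g(e+1)$ disjoint drops $(P;x,y)$ with $y\notin L$.*

**Proof:** Suppose that there are $g(e+1)$, and divide them into $e+1$ groups of $g$. Add to each group a set $F_1$ of $fk$ points from the lower half of $L$, and a set $F_2$ of $fk$ points from the upper half. Then add a long up-ladder to each group. At most $M$ points are used altogether, so all these objects can be chosen disjoint.

By Lemma 2.2, the union of some group is lean. By Lemma 6.2, the part of it outside its added ladder contains no long down-ladder.

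In particular, $F_2$ contains an up-ladder of length 19, with middle point $o$. All $g$ drops have their upper point above $o$. By Lemma 6.1, at most two have their lower point below $o$. So we obtain a set $T$ of $28r$ lower points of drops, all above $F_1$.

Cut $T$ into $r$ consecutive blocks of 28 points, and give each block its own $(6r+130)k$ points of $F_1$. Lemma 6.5 gives $r$ disjoint forks. Lemma 6.4 then gives a long ladder in $F_1\cup T$ with points $x_1<\dots<x_{68}$ in $T$. It must be an up-ladder.

Reserve rungs $6,\dots,24$, whose middle point is $x_{15}$. Consider the drops whose lower points are $x_1,\dots,x_5$ and $x_{25},x_{26},x_{27}$. Each meets $F_1\cup T$ only in its lower point, so it is disjoint from the reserved rungs. The last three drops lie above $x_{15}$. Of the first five, three lie below $x_{15}$ or three straddle it. Both cases contradict Lemma 6.1. □

### 6.4 From drops to menus

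**Proposition 6.7.** *If size $k$ points up, the proportion of $k$-menus in $X'$ from which the maximum is not chosen is $O((e+\log k)k/n)$.*

**Proof:** Draw a $k$-menu $S$ uniformly. By Markov's inequality,
$$\Pr(|S\cap L|>k/2)\le 4M/n. \tag{6.1}$$
Let $H(S)$ be the set of points of $S\setminus L$ above $c(S)$. If $|S\cap L|\le k/2$ and exactly $j\ge1$ points of $S$ lie above $c(S)$, then $|H(S)|\ge\min(j,k/2)$.

Whenever $H(S)$ is nonempty, draw a uniform *mark* $y\in H(S)$. Call marked menus $(S,y)$ and $(S',y')$ equivalent if $S-y=S'-y'$ and $c(S)=c(S')$. Equivalent marked menus have the same value of $|H|$, and hence the same probability. Call a marked menu *solitary* if it is alone in its class.

A solitary marked menu with $j$ points above its choice is determined by $S-y$. Indeed, its choice is the point of $S-y$ that has $j-1$ points of $S-y$ above it. So the probability that we draw a solitary marked menu with $|S\cap L|\le k/2$ is at most
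$$\frac{\binom n{k-1}}{\binom nk}\sum_{j=1}^{k-1}\frac1{\min(j,k/2)}\le\frac{k(3+\log k)}{n-k+1}. \tag{6.2}$$

It remains to bound the probability $p$ of drawing a marked menu that is not solitary. On each class with at least two members, fix a permutation without fixed points. Write it as $(S,y)\mapsto(S-y+y',y')$. By Lemma 4.1, the set $S+y'$ contains a drop whose upper point is outside $L$.

Draw $s=\lfloor n/(8k)\rfloor$ disjoint $k$-menus $S_1,\dots,S_s$ uniformly, and mark them independently where possible. Call $i$ *active* if $(S_i,y_i)$ is marked and not solitary. Call an active $i$ *blocked* if, for some $j\ne i$, either $y_i'\in S_j$, or $j$ is active and $y_j'=y_i'$.

Condition on an active $(S_i,y_i)$, and put $v=y_i'$. Then $S_j$ is uniform among the $k$-menus disjoint from $S_i$, so it contains $v$ with probability $k/(n-k)$. The event $y_j'=v$ has at most this probability too. The reason is that our permutation maps its outcomes injectively, preserving probability, to marked menus that contain $v$ and are disjoint from $S_i$. Hence $i$ is blocked with conditional probability at most $2sk/(n-k)\le1/2$.

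For active unblocked indices the sets $S_i+y_i'$ are disjoint. Their expected number is at least $ps/2$. Proposition 6.6 now gives
$$p\le 2g(e+1)/s=O((e+1)k/n). \tag{6.3}$$
Adding (6.1), (6.2) and (6.3) proves the proposition. □

If size $k$ points down, the mirror image gives the same bound for the minimum.

### 6.5 One order for all sizes

**Lemma 6.8.** *There is an absolute constant $\gamma>0$ with the following property. If $k\ge3$ and $n\ge32(e+1)k$, then $c$ cannot choose both the maximum from a proportion at least $1-\gamma$ of the $k$-menus in $X'$ and the minimum from a proportion at least $1-\gamma$ of the $(k+1)$-menus.*

**Proof:** Suppose that it does. Draw a uniform set $Z\subseteq X'$ of size $16k-14$. Let $o$ be its ninth highest point and $o'$ its ninth lowest. Call the nine highest and the nine lowest points *extreme*.

Divide $Z-o-o'$ into 16 sets of size $k-1$. Each set is to have zero or one point above $o$, and zero or one point below $o'$, with each of the four possibilities occurring four times. Assign the extreme points by a fixed rule, and distribute the others uniformly.

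Let $R$ be one of these sets. Given $Z$, the menu $R+o$ is uniform among the $k$-subsets of $Z$ with a prescribed intersection with the extreme points. If this intersection has size $j$, these form a proportion
$$\binom{16k-32}{k-j}\Big/\binom{16k-14}{k}$$
of all $k$-subsets of $Z$. Here $j\le3$. The proportion is positive for every $k\ge3$ and has a positive limit as $k\to\infty$. So it is bounded below by an absolute constant. The same holds for the $(k+1)$-menu $R+o+o'$, where $j\le4$.

A uniform subset of $Z$ of given size is a uniform menu of that size in $X'$. Therefore, with probability $1-O(\gamma)$, the maximum is chosen from all 16 menus $R+o$ and the minimum from all 16 menus $R+o+o'$.

In that event take labels for $o$ and $o'$, and four blocks $B$ of $k-1$ labels. For each block ask $(B+o,o)$ and $(B+o+o',o')$. Reserve for it four of the sets $R$, one of each kind. Placing the block on these sets gives all four pairs of answers. We have eight shattered queries and six blocks, so $Z$ is rich by Lemma 2.3.

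For small $\gamma$, then, $Z$ is rich with probability at least $1/2$. Draw $2(e+1)$ disjoint sets of this size. Some outcome contains $e+1$ rich sets, contradicting Lemma 2.2. □

**Proof of Theorem 1.2:** Part (1) is vacuous unless $C(e+\log k)k<N$. The sizes $k\ge3$ satisfying this inequality form an interval, possibly empty. If $C$ is large enough, then for these sizes $n\ge N/2$ and $n\ge3M$, and the bound of Proposition 6.7 is below $\gamma$. By Lemma 6.8 and its mirror image, all of them point in the same direction.

Let $\prec$ be $<$ if they point up or if there are no such sizes. Otherwise let it be the reverse of $<$. Extend it arbitrarily to $X$. The proportion of $k$-menus that meet $X\setminus X'$ is $O((e+1)k/N)$, so Proposition 6.7 gives (1). Corollary 3.2 gives (2). □

**Remark:** The bound must deteriorate for large menus. Alter a rationalizable function only on $X$, choosing there the worst alternative. Its relabelings have P-dimension at most $N$. An order that explains the choice from $X$ fails on all but one of the menus of size $N-1$. I do not know whether the rate in Theorem 1.2(1) is optimal, or whether the term $\log k$ is needed.

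## 7 Conclusion

Kalai's theorems say that rationality minimizes the P-dimension. We have shown that, apart from the reversal of binary choices, this property characterizes rationality. Among theories that admit near-copies the characterization is exact, and every other theory is worse by a fixed factor. In an arbitrary symmetric class, the excess dimension bounds the frequency of departures from a single order.

These results concern the P-dimension itself, which determines sample sizes only up to constant factors. It would be interesting to know whether a similar gap holds for the leading constant of the learning curve. Two further questions remain. The best constant in Theorem 1.1 lies between $6/5$ and $2$. It is also open whether dimension $(1+o(1))N$ forces maximization on almost all menus of every size $k\ge3$ once $o(N)$ alternatives are deleted.
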